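# Edges in the Posterior Expectation of the Total Variation Model: Hölder Continuity and Critical Contrast

Claude

*Autonomous unpublished manuscript*

**Abstract**

The TV-LSE denoiser replaces the minimizer of the Rudin-Osher-Fatemi energy by the mean of the associated posterior distribution. It is free of staircasing, and it has been credited with keeping edges sharp. We show that, for the isotropic Total Variation, this second property is lost when the regularization parameter $\lambda$ is large compared to the noise level $\sigma$. For any image of bounded contrast, noisy or not, the denoised image is Hölder continuous at the scale of $\lambda/\sigma$ pixels, with constants independent of the image size. Consequently, at a fixed noise level and in the scaling where the minimizer keeps its discontinuities, every high-resolution limit of the posterior mean is continuous. A jump can only survive if the contrast is at least of order $\sigma\sqrt{\log(\lambda/\sigma)}$, and this order is optimal: for a step edge the threshold is asymptotically $2\sigma\sqrt{\log(\lambda/\sigma)}$, and below it we find the restored slope up to a constant factor. With the anisotropic Total Variation, the same step is kept as soon as its contrast exceeds a fixed multiple of $\sigma$.

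**Keywords:** Image denoising, total variation, Bayesian model, least square estimate, edge preservation, Hölder regularity, level lines.

## 1 Introduction

Total Variation (TV) is used as an image prior mainly because it allows discontinuities. Given a noisy image $v$, the model of Rudin, Osher and Fatemi (ROF) [16] minimizes

$$E_{v,\lambda}(u)=\|u-v\|^2+\lambda\,TV(u). \tag{1}$$

The minimizer keeps the main edges of the scene, but it also creates false ones, an artifact known as staircasing. Louchet and Moisan [12] studied instead the expectation of the corresponding posterior distribution,

$$\hat u_{\rm LSE}=\frac{\int u\,\exp\big(-E_{v,\lambda}(u)/2\sigma^2\big)\,du}{\int \exp\big(-E_{v,\lambda}(u)/2\sigma^2\big)\,du}, \tag{2}$$

which they called TV-LSE (for Least Square Error). They proved that it almost surely contains no constant region, and concluded that it combines the absence of staircasing with sharp edges. The present paper determines when the second half of this conclusion holds.

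**Edges and the posterior expectation.** The existing evidence points in two directions. It is shown in [12, Section 3.3.3] that a gap between neighboring pixels loses at most a constant, and the experiments there display sharp contours. However, this constant is not estimated in terms of the parameters or of the image size. The bound $\sigma\sqrt{|\Omega|}$ of Darbon and Langlois [6] on the Euclidean distance between TV-LSE and ROF, where $|\Omega|$ is the number of pixels, does not detect edges either.

In the other direction, Lassas and Siltanen [10] asked whether the TV prior can be used for edge-preserving Bayesian estimation. They gave a negative answer for one-dimensional signals observed through a fixed number of measurements, because the suitably rescaled prior becomes Gaussian when the grid is refined. Armstrong and Wu [2] proved a Gaussian scaling limit for the anisotropic prior in higher dimensions. These results concern typical fluctuations of the prior. They do not cover denoising, where each pixel brings a measurement and the data push the image far from typical samples. Limits in which the amount of information grows with the resolution are studied in [9], for Gaussian priors in dimension one.

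**Results.** For the isotropic TV and any image of contrast at most $J$, we prove that

$$|\hat u_{\rm LSE}(\mathbf x)-\hat u_{\rm LSE}(\mathbf y)|\le C\sigma\, e^{CJ^2/\sigma^2}\Big(\frac{\sigma|\mathbf x-\mathbf y|}{\lambda}\Big)^{\alpha} \tag{3}$$

for all pixels $\mathbf x,\mathbf y$, where $C$ and $\alpha>0$ are absolute constants (Theorem 1). No regularity of the data is assumed, and white noise may be added to them. In comparison, the Hölder estimates known for ROF require Hölder data [5].

By (3), all edges are blurred when $\lambda/\sigma$ is large, unless $J$ is at least of order $\sigma\sqrt{\log(\lambda/\sigma)}$. Theorem 2 shows that this order is the right one. A step of height $J$ is restored with a maximal slope comparable to $(\sigma^2/\lambda)\,e^{J^2/4\sigma^2}$, until it becomes a true jump at $J\approx2\sigma\sqrt{\log(\lambda/\sigma)}$. Theorem 3 shows that the choice of the scheme matters: with the anisotropic TV, a vertical step loses at most $C\sigma$, whatever $\lambda$.

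**Method.** The ROF solution has a dual field, which is a unit vector aligned with the gradient wherever the gradient is nonzero. We show that TV-LSE has a dual field which is almost aligned with the gradient, but whose norm can approach 1 only where the gradient is large. Geometrically, this makes level lines repel each other. The closest deterministic result that we know is due to Fuchs, Müller and Tietz [8], who found a borderline between regularized one-dimensional TV energies that allow jumps and those that forbid them. Here the problem is two-dimensional, and no explicit local energy is available for $\hat u_{\rm LSE}$.

**Outline of the paper.** Section 2 establishes the pointwise properties of the dual field. Section 3 proves (3), and Section 4 treats step edges. We conclude in Section 5. Two technical lemmas are proved in the Appendix.

## 2 Pointwise optimality conditions for TV-LSE

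### 2.1 Notations and first properties

Let $\Omega\subset\mathbb Z^2$ be a rectangle with at least 3 pixels on each side. For $u:\Omega\to\mathbb R$, set

$$Du(\mathbf x)=\big(u(\mathbf x+e_1)-u(\mathbf x),\ u(\mathbf x+e_2)-u(\mathbf x)\big),\qquad TV(u)=\sum_{\mathbf x\in\Omega}|Du(\mathbf x)|,$$

and $\operatorname{div}=-D^*$. Either the differences that leave $\Omega$ are set to zero, as in [12], or $\Omega$ is a torus. The norm $|\cdot|$ is Euclidean (the isotropic, or $\ell^2$, scheme), unless the anisotropic $\ell^1$ scheme is mentioned. We write $\operatorname{osc}=\max-\min$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

Dividing $u$, $v$ and $\lambda$ by $\sigma$, **we assume in all proofs and lemmas that $\sigma=1$, and we set $\beta=\lambda/2$.** From now on $u$ is a random image with density proportional to $e^{-V}$, where

$$V(u)=\tfrac12\|u-v\|^2+\beta\, TV(u).$$

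Let $n(\mathbf x)$ be $Du(\mathbf x)/|Du(\mathbf x)|$ for the $\ell^2$ scheme, and the vector of signs of $Du(\mathbf x)$ for the $\ell^1$ scheme. A difference that is identically zero gives a zero component. We set

$$m=\mathbb E u=\hat u_{\rm LSE},\qquad p=Dm,\qquad \theta=\mathbb E n,$$

and we call $\theta$ the *dual field*.

Linear images of $u$ have log-concave distributions [15]. We shall use the fact that a real log-concave random variable $X$ satisfies [3, 11]

$$\mathbb EX^2\le C(\mathbb E|X|)^2\qquad\text{and}\qquad \mathbb P\big(|X|\le t\,\mathbb E|X|\big)\le Ct\quad(t>0). \tag{4}$$

**Lemma 1** *For both schemes, $\operatorname{Var}u(\mathbf x)\le1$, $\ \min v\le m\le\max v$, and*

$$\beta\operatorname{div}\theta=m-v. \tag{5}$$

*Proof* — The covariance matrix of $u$ is the differential of the map $v\mapsto m$, which is non-expansive [12, Appendix A.2 and Corollary 1]. This bounds the variance. Equation (5) is the identity $\mathbb E\nabla V(u)=0$, as in [4, 6].

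Finally, $e^{-\beta|t|}$ is a mixture of functions $e^{-\omega t^2/2}$ with $\omega>0$ [1]. Hence the law of $u$ is a mixture of Gaussian laws. The mean of each of them minimizes $\|u-v\|^2$ plus a positive combination of squared differences. Truncation to $[\min v,\max v]$ decreases such an energy, so all these means take their values in this interval. □

### 2.2 Two inequalities between the dual field and the gradient

The first inequality says that $\theta$ is almost aligned with $p$. It localizes to a single pixel the integration by parts behind global estimates such as those of [6].

**Lemma 2 (Alignment)** *For both schemes and every pixel $\mathbf x$,*

$$|p(\mathbf x)|\le\mathbb E|Du(\mathbf x)|\le\theta(\mathbf x)\cdot p(\mathbf x)+\frac2\beta. \tag{6}$$

*Proof* — The first bound is Jensen's inequality. For the second, let $Y\in\mathbb R^d$, $d\le 2$, collect the components of $Du(\mathbf x)$ that are not identically zero. Its density is $\exp(-\beta|y|-\Phi(y))$, where $\Phi$ is finite and convex by Prékopa's theorem [15], since $V(u)-\beta|Du(\mathbf x)|$ is convex. Integrating by parts gives

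$$\mathbb E\big[(\beta n(\mathbf x)+\nabla\Phi(Y))\cdot(Y-\mathbb EY)\big]=d.$$

By convexity, $\mathbb E[\nabla\Phi(Y)\cdot(Y-\mathbb EY)]\ge\mathbb E\Phi(Y)-\Phi(\mathbb EY)\ge0$. Since $n(\mathbf x)\cdot Y=|Y|$, the result follows. □

The second inequality fails for ROF. Call $\mathbf y$ an *inner* pixel if its four neighbors belong to $\Omega$, and set $\mathbf x_0=\mathbf y$, $\mathbf x_1=\mathbf y-e_1$, $\mathbf x_2=\mathbf y-e_2$.

**Lemma 3 (Non-saturation)** *For the $\ell^2$ scheme, if $\mathbf y$ is an inner pixel and $|m(\mathbf y)-v(\mathbf y)|\le\beta/4$, then*

$$\Big(\beta^{-2}+\sum_{j=0}^2\big(1-|\theta(\mathbf x_j)|\big)\Big)\Big(1+\beta\sum_{j=0}^2|p(\mathbf x_j)|\Big)\ge c. \tag{7}$$

*Proof* — Let $g=\sum_j(1-|\theta(\mathbf x_j)|)$ and $P=\sum_j|p(\mathbf x_j)|$. We may assume that $g\le1/768$. Write $\partial$ for the derivative with respect to $u(\mathbf y)$, and set $a_0=-e_1-e_2$, $a_1=e_1$, $a_2=e_2$. Then

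$$T:=\partial\, TV=\sum_j a_j\cdot n(\mathbf x_j),\qquad \partial T=\sum_j\frac{|a_j|^2-(a_j\cdot n(\mathbf x_j))^2}{|Du(\mathbf x_j)|}\ge0 .$$

For almost all values of the other pixels, $T$ is a smooth bounded function of $u(\mathbf y)$. Since $\mathbb E|n-\theta|^2=1-|\theta|^2$, we have $\operatorname{Var}T\le12g$. An integration by parts and Lemma 1 give

$$\mathbb E\,\partial T=\mathbb E[(T-\mathbb ET)\,\partial V]=\operatorname{Cov}(T,u(\mathbf y))+\beta\operatorname{Var}T\le C\beta\,(g+\beta^{-2}).$$

We now bound $\mathbb E\,\partial T$ from below. By (5), $|\mathbb ET|\le1/4$, so Chebyshev's inequality gives $|T|\le1/2$ with probability at least $3/4$. All the numbers $\pm\sqrt2\pm1\pm1$ have modulus at least $2-\sqrt2>1/2$. Hence, on this event,

$$\sum_j\big(|a_j|-|a_j\cdot n(\mathbf x_j)|\big)\ge c,\qquad\text{and so}\qquad \partial T\ge \frac c{\sum_j|Du(\mathbf x_j)|}.$$

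By (6) and Markov's inequality, $\sum_j|Du(\mathbf x_j)|\le4(P+6/\beta)$ with probability at least $3/4$. Therefore $\mathbb E\,\partial T\ge c\beta/(1+\beta P)$, and (7) follows. □

## 3 TV-LSE is Hölder continuous

### 3.1 Statement and consequences

The range of a noisy image grows with its size, so we need a notion of contrast that ignores fast oscillations. Following Meyer [13], we model these as the divergence of a bounded field.

**Definition 1** *Given $\lambda$ and $\sigma$, an image $v$ has contrast at most $J$ if $v=v_0+\operatorname{div}\xi$, with $\operatorname{osc}v_0\le J$ and $\max|\xi|\le\sqrt{\lambda\sigma}$.*

This holds in particular when $\operatorname{osc}v\le J$.

**Theorem 1 (Hölder continuity)** *There exist absolute constants $C$ and $\alpha>0$ such that, for the $\ell^2$ scheme, any $\Omega$, any $\lambda,\sigma>0$ and any image $v$ of contrast at most $J$,*

$$\forall\mathbf x,\mathbf y\in\Omega,\qquad|\hat u_{\rm LSE}(\mathbf x)-\hat u_{\rm LSE}(\mathbf y)|\le C\sigma\, e^{CJ^2/\sigma^2}\Big(\frac{\sigma|\mathbf x-\mathbf y|}{\lambda}\Big)^{\alpha}.$$

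Thus a variation of size $\sigma$ requires at least $c\,(\lambda/\sigma)\,e^{-CJ^2/\sigma^2}$ pixels. If $J\le c\sigma\sqrt{\log(\lambda/\sigma)}$, neighboring pixels differ by at most $C\sigma(\sigma/\lambda)^{\alpha/2}$.

**Corollary 1 (Noisy images)** *Let $v$ be the sum of an image $u_0$ with $\operatorname{osc}u_0\le J$ and of a white Gaussian noise with standard deviation $\sigma$. Then (3) holds, with a larger constant $C$, with probability at least $1-C|\Omega|\exp(-c(\lambda/\sigma)^{1/4})$.*

*Proof* — We may assume that $\lambda\ge1$. Let $k=\lceil\lambda^{1/4}\rceil$. Take a path visiting each pixel once, and cut it into pieces of $k$ to $2k$ pixels (a single piece if $|\Omega|<k$). On each piece, let $v_0$ be $u_0$ plus the average of the noise. Partial sums along the pieces give a field $\xi$ with $v-v_0=\operatorname{div}\xi$, and $|\xi|$ is at most $6k$ times the largest modulus of the noise. By Gaussian tail bounds, $|\xi|\le\sqrt\lambda$ and $\operatorname{osc}v_0\le J+2$ with the stated probability. □

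For example, sample a bounded function on an $N\times N$ grid of the unit square, add a noise of fixed level $\sigma$, and take $\lambda$ proportional to $N$. This is the scaling in which (1) approximates the continuous ROF model [17], whose solutions can be discontinuous. By Corollary 1 and the Borel-Cantelli lemma, almost surely for large $N$,

$$|\hat u_{\rm LSE}(\mathbf x)-\hat u_{\rm LSE}(\mathbf y)|\le C'\,(|\mathbf x-\mathbf y|/N)^\alpha,$$

with $C'$ independent of $N$. Hence *every high-resolution limit of TV-LSE is Hölder continuous*. A different tuning does not bring jumps back: as soon as $\lambda/(\log N)^4\to\infty$, the largest difference between neighboring pixels tends to 0.

### 3.2 From pixels to a continuous image

We now start the proof of Theorem 1. Subtracting a constant, we assume that $|v_0|\le J$, and we set $K=1+J$. Lemma 1 gives $\operatorname{osc}m\le J+8\sqrt\lambda$, which proves the theorem when $\beta\le e^{C_*K^2}$, for any fixed $C_*$. Until the end of Section 3 we therefore assume that $\beta\ge e^{C_*K^2}$, with $C_*$ large.

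Set $z=\theta+\xi/\beta$ and $\varepsilon=\sqrt{2/\beta}$, the components of $\xi$ that play no role in $\operatorname{div}\xi$ being taken equal to 0. Then $|z-\theta|\le\varepsilon$ and $\beta\operatorname{div}z=m-v_0$.

To remove the boundary, extend $m$ and $v_0$ to $\mathbb Z^2$, by periodicity for a torus, and otherwise by reflections through mirrors placed between pixels along the sides of $\Omega$. View $p$, $\theta$ and $z$ as functions on *links* (pairs of adjacent pixels), extended in the same way as gradients. They vanish on the links that cross a mirror.

Each pixel $\mathbf x$ owns two links: its forward links if $\mathbf x\in\Omega$, and their images in the copies of $\Omega$. Every link that crosses no mirror has exactly one owner. We write $Df(\mathbf x)$, $z(\mathbf x)$, etc., for the values on the links owned by $\mathbf x$. Then (6) and (7) hold in all copies of $\Omega$, and for any finitely supported $f$,

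$$\sum_{\mathbf x} z\cdot Df=\frac1\beta\sum_{\mathbf x}(v_0-m)f. \tag{8}$$

Let $S_\rho$ be the square of pixels at $\ell^\infty$ distance at most $\rho$ from an arbitrary given pixel.

**Lemma 4** *We have $|m|\le CK$ and, for $2\le\rho\le\beta/K$,*

$$\sum_{S_\rho}|p|\le CK\rho,\qquad \operatorname*{osc}_{S_{\rho/4}}m\le\frac C\rho\sum_{S_\rho}|p|+CK^2\sqrt{\rho/\beta}.$$

The next lemma places the pixel $\mathbf x$ at the point $\mathbf x/\beta$ and translates (6) and (7) into continuous terms. Set $r_1=\beta^{-1/10}$. A rectangle $Q\subset\mathbb R^2$, of any orientation, is *admissible* if its side lengths lie in $[r_1,1]$. We denote its area by $|Q|$, and its dilation by a factor $t$ about its center by $tQ$.

**Lemma 5** *There exist an absolute constant $C_0\ge1$, a smooth function $M$ and a smooth vector field $\Theta$ on $\mathbb R^2$, with $|\Theta|\le1$ and $|\operatorname{div}\Theta|\le\kappa:=C_0K$, such that for every admissible $Q$,*

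$$\int_Q\big(|\nabla M|-\Theta\cdot\nabla M\big)\le C_0|Q|, \tag{9}$$

$$\Big(\frac1{|Q|}\int_Q(1-|\Theta|)\Big)\Big(1+\frac1{|Q|}\int_Q|\nabla M|\Big)\ge\frac1{C_0}, \tag{10}$$

$$\frac1\beta\sum_{\mathbf x/\beta\in\frac12Q}|p(\mathbf x)|\le\int_Q|\nabla M|+C_0|Q|. \tag{11}$$

*Moreover, $M(y)$ is an average of values $m(\mathbf x)$ with $|\mathbf x/\beta-y|\le r_1$.*

These two lemmas are proved in Appendices A.1 and A.2.

### 3.3 Level lines cannot accumulate

We come to the main step. Suppose that a set of levels of measure $\delta$ passes through a very small disc. By (9), $\Theta$ is almost a unit normal along one of the corresponding level lines. Since $\operatorname{div}\Theta$ is bounded, $|\Theta|$ remains close to 1 in a thin window around this line, and (10) then forces other level lines to run beside it. This happens at every scale, and each scale uses a new set of levels, of measure $c\delta$.

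Let $B_r$ be the closed disc of radius $r$ centered at a fixed point $y_0$.

**Proposition 1** *There exists an absolute constant $c_1\in(0,1)$ with the following property. Let $r\ge r_1$ and*

$$\delta=\min\Big(\frac1\kappa,\ \frac1{16r}\int_{B_r}|\nabla M|\Big).$$

*If $r/c_1\le R\le c_1\delta$, then $\operatorname{osc}_{B_R}M\ge c_1\,\delta\log(R/r)$.*

*Proof* — We use three absolute constants, chosen in this order: $\mu$ small, $\eta$ small compared to $\mu$, and $A$ large. The constants $C,c$ below do not depend on them. Define

$$L_k=\Big(\frac\mu2\Big)^k\frac{\eta\delta}A,\qquad w_k=\frac{AL_k^2}\delta,\qquad\text{so that}\qquad \frac{w_k}{L_k}\le\eta,\qquad\kappa\le\frac1\delta=\frac{w_k}{AL_k^2}.$$

Taking $c_1$ small enough, we have $2r\le R\le w_0$.

*Step 0: the defect of a curve.* An oriented curve $\gamma$ has a length $|\gamma|$ and a flux $F(\gamma)=\int_\gamma\Theta_1dy_2-\Theta_2dy_1$. We call $\operatorname{def}(\gamma)=|\gamma|-F(\gamma)$ its *defect*. The defect is additive and non-negative.

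Let $\Gamma_t=\{M=t\}$. By Sard's theorem, we may restrict ourselves to regular values $t$ for which $\Gamma_t$ is transversal to the finitely many boundaries used below. Orient $\Gamma_t$ so that its flux density is $\Theta\cdot\nabla M/|\nabla M|$, and write $\operatorname{def}_t(\mathcal D)=\operatorname{def}(\Gamma_t\cap\mathcal D)$. The coarea formula and (9) give, for any Borel set $\mathcal D$ and any admissible $Q$,

$$\int|\Gamma_t\cap\mathcal D|\,dt=\int_{\mathcal D}|\nabla M|,\qquad\int\operatorname{def}_t(Q)\,dt\le C_0|Q|. \tag{12}$$

In any direct orthonormal frame, the flux form can be written $d\psi+\zeta\,dy_2$ for some function $\psi$, with $\zeta(y)=\int_0^{y_1}\operatorname{div}\Theta(s,y_2)\,ds$. Note that $|\zeta|\le\kappa|y_1|$.

Let $\gamma$ go from $P$ to $P'$ inside a strip of half-width $W\le1/(2\kappa)$. Then $|F(\gamma)-F([P,P'])|\le\kappa W(|\gamma|+|P-P'|)$, which yields

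$$\big(|\gamma|-|P-P'|\big)+\operatorname{def}([P,P'])\le2\operatorname{def}(\gamma)+4\kappa W|P-P'|. \tag{13}$$

In particular, a loop in such a strip satisfies $|\gamma|\le2\operatorname{def}(\gamma)$. We also recall that a curve from $P$ to $P'\ne P$ stays within distance $\frac12\sqrt{|\gamma|^2-|P-P'|^2}$ of the line $PP'$, since it lies in an ellipse with foci $P,P'$.

Finally, let $\mathcal D$ be a disc or a rectangle. Apply the divergence theorem to whichever of $\mathcal D\cap\{M>t\}$ and $\mathcal D\cap\{M<t\}$ has the shorter trace on $\partial\mathcal D$. This gives

$$|\Gamma_t\cap\mathcal D|\le\operatorname{def}_t(\mathcal D)+\tfrac12|\partial\mathcal D|+\kappa|\mathcal D|. \tag{14}$$

*Step 1: many long level lines meet $B_r$.* Call a connected component of $\Gamma_t$ *long* if it is not contained in $B_{2L_0}$. Let $\mathcal E$ be the set of levels $t$ such that $\operatorname{def}_t(B_\rho)\ge\rho/2$ for some $\rho\in[r,2L_0]$. Applying (12) and Markov's inequality at dyadic radii, we get $|\mathcal E|\le CL_0$. We claim the following.

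$(*)$ *If $t\notin\mathcal E$, a component of $\Gamma_t$ that has points at distances $d$ and $d'\ge\max(2d,r)$ from $y_0$ is long.*

Otherwise it would be a loop, whose largest distance $\rho$ to $y_0$ lies in $[r,2L_0]$. Its length would be at least $2(\rho-d)\ge\rho$, and at most $2\operatorname{def}_t(B_\rho)<\rho$.

Let $I$ be the set of levels having a long component that meets $B_r$. If $t\notin I\cup\mathcal E$, the components meeting $B_r$ are loops inside $B_{2r}$, so $|\Gamma_t\cap B_r|\le2\operatorname{def}_t(B_{2r})$. For the other levels, (14) gives $|\Gamma_t\cap B_r|\le\operatorname{def}_t(B_r)+4r$. Integrating in $t$,

$$16\,\delta r\le4r(|I|+|\mathcal E|)+Cr^2 .$$

Hence $|I|\ge2\delta$. By (12),

$$\text{for every admissible }Q\text{, some }t\in I\text{ satisfies }\operatorname{def}_t(Q)\le C_0|Q|/\delta. \tag{15}$$

*Step 2: the window around a guide.* In the rest of the proof we only consider indices $k$ with $w_k\ge2r$. A *guide* at scale $k$ is an oriented segment of length $2L_k$, with defect at most $w_k^2/L_k$, whose midpoint is within distance $w_k$ of $y_0$.

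Assume that such a guide exists, and drop the index $k$. Choose the frame in which it goes from $(0,-L)$ to $(0,L)$, and set

$$H=\mu L,\qquad W=10w,\qquad\mathcal R=[-W,W]\times[-H,H].$$

Here $w/H\le\eta/\mu$ and $\kappa W\le10\eta^2$ are small, and $\kappa WL\le10w^2/L$.

We trap $\psi$ between two cones, as is classically done along transport rays [7]. Normalize $\psi(0,-L)=-L$, so that $\psi(0,L)\ge L-w^2/L$. For $y\in\mathcal R$, bound the flux by the length on the segments from $(0,-L)$ to $y$ and from $y$ to $(0,L)$:

$$\psi(y)+L\le L+y_2+\frac{Cw^2}L,\qquad\psi(0,L)-\psi(y)\le L-y_2+\frac{Cw^2}L.$$

Thus $|\psi(y)-y_2|\le Cw^2/L$ on $\mathcal R$. A curve $\gamma\subset\mathcal R$ with displacement $(\Delta_1,\Delta_2)$ therefore satisfies $|F(\gamma)-\Delta_2|\le Cw^2/L+\kappa W|\gamma|$. It follows that upward vertical segments of $\mathcal R$ have defect at most $Cw^2/L$, and that in general

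$$|\gamma|-\Delta_2\le2\operatorname{def}(\gamma)+Cw^2/L. \tag{16}$$

Call a level $t$ *tame* if $\operatorname{def}_t(\mathcal R)\le w^2/(20H)$. By (12), the other levels have measure at most $CH^2/w=C\mu^2\delta/A$. Since $\mu$ is small, (16) shows that any arc of a tame level inside $\mathcal R$ satisfies $|\gamma|-\Delta_2\le w^2/(5H)$. Hence

$$\Delta_1^2\le|\gamma|^2-\Delta_2^2\le w^2\qquad\text{and}\qquad\Delta_2\ge-H/5.$$

Let $t$ be tame, and consider a component of $\Gamma_t\cap\mathcal R$ that meets $[-5w,5w]\times[-H/2,H/2]$. By these bounds, it is either a loop or a *crossing*, that is, an arc from the bottom to the top of $\mathcal R$ along which $y_1$ varies by at most $w$. Moreover, (14) gives for all levels

$$|\Gamma_t\cap\mathcal R|\le\operatorname{def}_t(\mathcal R)+3H. \tag{17}$$

Two crossings would have total length at least $4H$, so *a tame level has at most one crossing*.

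*Step 3: a guide forces new level lines.* Let $Q=[4w,5w]\times[-H/2,H/2]$. By the bound on vertical segments, the average of $1-|\Theta|\le1-\Theta_1$ over $Q$ is at most $Cw^2/(LH)$. Hence (10) gives

$$\frac1H\int_Q|\nabla M|\ge c\,\frac{LH}w-w=c\,\frac{\mu\delta}A-w.$$

Let $T_k$ be the set of tame levels outside $\mathcal E$ that have a crossing meeting $Q$. The other tame levels outside $\mathcal E$ meet $Q$ only along loops, so they satisfy $|\Gamma_t\cap Q|\le2\operatorname{def}_t(\mathcal R)$. For all remaining levels we use (17). By (12),

$$\frac1H\int_Q|\nabla M|\le3\Big(|T_k|+C\frac{\mu^2\delta}A+|\mathcal E|\Big)+Cw.$$

Since $|\mathcal E|+w\le C\eta\delta/A$, our choice of $\mu$ and $\eta$ leads to

$$|T_k|\ge c\mu\delta/A. \tag{18}$$

*Step 4: guides exist at all scales.* For $k=0$, use (15) to choose $t\in I$ with $\operatorname{def}_t(B_{2L_0})\le CL_0^2/\delta$. A long component of $\Gamma_t$ contains an arc inside $B_{2L_0}$ that meets $B_r$ and has its endpoints $P,P'$ on $\partial B_{2L_0}$. For this arc, the right-hand side of (13) is at most

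$$\frac{CL_0^2}\delta=\frac C{\eta A}\,\frac{w_0^2}{L_0}.$$

As $A$ is large, $P\neq P'$, and $y_0$ is within distance $r+Cw_0/\sqrt{\eta A}\le w_0$ of the line $PP'$. The central part of length $2L_0$ of the chord $[P,P']$ is then a guide.

Now assume that there is a guide at scale $k$, and that $w_{k+1}\ge2r$. By (15), some $t\in I$ satisfies $\operatorname{def}_t(\mathcal R)\le Cw^2/(AL)$. This level is tame. Its long component through $B_r$ is not contained in $\mathcal R\subset B_{2L_0}$, so by Step 2 it contains a crossing that meets $B_r$. Let $P,P'$ be the endpoints of this crossing.

The right-hand side of (13) is now at most $Cw^2/(AL)$. Hence, $A$ being large,

$$\operatorname{dist}(y_0,PP')\le r+\frac{Cw}{\sqrt A}\le w_{k+1},\qquad\operatorname{def}([P,P'])\le\Big(\frac\mu2\Big)^3\frac{w^2}L=\frac{w_{k+1}^2}{L_{k+1}}.$$

The projection of $y_0$ on the line $PP'$ is within distance $2w$ of the center of $\mathcal R$. It thus lies between $P$ and $P'$, at distance at least $H/2=L_{k+1}$ from both. The sub-segment of length $2L_{k+1}$ centered at this projection is a guide at scale $k+1$.

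*Step 5: different scales use different levels.* If $t\in T_j$, its crossing at scale $j$ stays in $\{3w_j\le y_1\le6w_j\}$. It contains a point $y$ within distance $7w_j$ of $y_0$, and another point at distance at least $\mu L_j-w_j\ge14w_j$. By $(*)$, the point $y$ lies on a long component.

Suppose that $t$ also belongs to $T_k$, with $k<j$. In the frame of scale $k$ we have $|y|\le2w_k$, so by Step 2, $y$ lies on a crossing at scale $k$. But $t$ has another crossing at this scale, contained in $\{y_1\ge3w_k\}$. This is impossible for a tame level.

The sets $T_k$ are therefore disjoint, and $T_k\subset M(B_{7w_k})$. To conclude, sum (18) over the indices $k$ such that $2r\le w_k\le R/7$. When $R/r$ is large, their number is at least a constant times $\log(R/r)$. □

### 3.4 Proof of Theorem 1

Fix a pixel $\mathbf y$, and let $y_0=\mathbf y/\beta$. Let $\omega(r)$ be the oscillation of $m$ on the square $S_{\beta r}$ centered at $\mathbf y$, and let $a(r)=r^{-1}\int_{B_r}|\nabla M|$. By Lemma 4, $\omega\le CK$. Apply (11) to the square of side $r$ centered at $y_0$, and Lemma 4 with $\rho=\beta r/4$:

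$$\omega(r/16)\le Ca(r)+CK^2\sqrt r\qquad(r_1\le r\le1/K). \tag{19}$$

We also have $\operatorname{osc}_{B_R}M\le\omega(2R)$ for $R\ge r_1$. In Proposition 1, either $\delta<R/c_1$ or the conclusion holds. Hence, for $r\ge r_1$ and $R\ge r/c_1$,

$$\min\Big(\frac1\kappa,\frac{a(r)}{16}\Big)\le\frac R{c_1}+\frac{\omega(2R)}{c_1\log(R/r)}. \tag{20}$$

Let $r_*=e^{-C_1K^2}$ with $C_1$ large, and let $r\in[r_1,r_*]$. For $R=c_1/(2\kappa)$, the right-hand side of (20) is less than $1/\kappa$. Therefore the minimum equals $a(r)/16$.

Now use (20) again, with $R=\Lambda r$ for a large absolute constant $\Lambda$. Together with (19), this gives

$$\omega(r/16)\le\tfrac12\,\omega(2\Lambda r)+CK^2\sqrt r\qquad(r_1\le r\le r_*).$$

Iterating along the radii $r_*(32\Lambda)^{-j}$, we obtain for all $r>0$

$$\omega(r)\le CK^2\Big(\frac{\max(r,r_1)}{r_*}\Big)^{\alpha_0},\qquad\alpha_0=\frac{\log2}{\log(32\Lambda)}.$$

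Take $r=|\mathbf x-\mathbf y|/\beta$ with $\mathbf x\neq\mathbf y$, so that $r\ge1/\beta$. If $r\le1$, then $\max(r,r_1)\le r^{1/10}$. If $r>1$, we use $\omega\le CK$. In both cases the theorem follows, with $\alpha=\alpha_0/10$. □

## 4 The critical contrast of a step edge

### 4.1 Isotropic versus anisotropic scheme

In this section $\Omega$ is a torus with $2N$ columns and $N'$ rows. The image $v$ equals $0$ on columns $-N+1,\dots,0$ and $J$ on columns $1,\dots,N$. We assume that

$$\lambda\ge2\sigma,\qquad N\ge10+\lambda J/\sigma^2,\qquad N'\ge3+\log(\lambda/\sigma).$$

For both schemes, ROF returns an exact step, of height $(J-2\lambda/N)_+\ge J-2\sigma^2/J$.

**Theorem 2 (Isotropic scheme)** *There exists an absolute constant $C$ such that the following holds for $J\ge C\sigma$.*

*(i) If $\dfrac{J^2}{4\sigma^2}\le\log\dfrac\lambda J-C$, then*

$$\frac1C\,\frac{\sigma^2}\lambda\,e^{J^2/4\sigma^2}\le\max_\Omega|D\hat u_{\rm LSE}|\le C\,\frac{\sigma^2}\lambda\,e^{J^2/4\sigma^2}.$$

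*(ii) In all cases, $\max_\Omega|\hat u_{\rm LSE}-v|\le\sigma\sqrt{\log(\lambda J/\sigma^2)+C}$.*

Let $J=\tau\sigma\sqrt{\log(\lambda/\sigma)}$ and $\lambda/\sigma\to\infty$. If $\tau<2$, all differences between neighboring pixels are $o(\sigma)$. If $\tau>2$, the jump between columns 0 and 1 is at least $(1-2/\tau-o(1))J$. In particular, the factor $e^{CJ^2/\sigma^2}$ in Theorem 1 is optimal up to the value of $C$.

**Theorem 3 (Anisotropic scheme)** *For the $\ell^1$ scheme, $\max_\Omega|\hat u_{\rm LSE}-v|\le C\sigma$ with an absolute constant $C$. In particular, the jump between columns 0 and 1 is at least $J-2C\sigma$.*

Thus the posterior mean of an anisotropic TV prior can keep a true discontinuity at all resolutions, for a fixed noise level and with $\lambda$ proportional to $N$.

The difference between the schemes has a simple interpretation. With the $\ell^2$ scheme, a horizontal slope $G$ allows vertical differences of size $\sqrt{G/\beta}$ instead of $1/\beta$. A column placed in the middle of the edge then gains an entropy $\frac12\log(\beta G)$ per pixel, and pays $\frac12(J/2)^2$ in data fidelity. With the $\ell^1$ scheme there is no such gain. The proofs make this balance rigorous.

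### 4.2 Moving a column

The posterior is invariant under vertical translations. We write $v_i$ and $m_i$ for the values on column $i$, $p_i=m_{i+1}-m_i$, and $\theta_i$ for the first component of $\theta$. If $(a,b)$ denotes $Du$ at a pixel of column $i$, then (5) and (6) read

$$\beta(\theta_i-\theta_{i-1})=m_i-v_i,\qquad|p_i|\le\mathbb E|(a,b)|\le\theta_ip_i+2/\beta. \tag{21}$$

In particular $\mathbb E\big[|(a,b)|-|a|\big]\le2/\beta$. For the $\ell^2$ scheme, we combine this with $|(a,b)|-|a|\ge b^2/(2|(a,b)|)$ and the Cauchy-Schwarz inequality. In both cases we obtain

$$\mathbb E|b|\le\frac{3s_i}\beta,\qquad\text{where}\quad s_i=\begin{cases}1&(\ell^1\text{ scheme}),\\ \sqrt{1+\beta|p_i|}&(\ell^2\text{ scheme}).\end{cases} \tag{22}$$

Multiplying the first relation in (21) by $m_i-v_i$ and summing by parts gives

$$\sum_i\big[(m_i-v_i)^2+\beta|p_i|\big]\le2\beta J+4N\le5N.$$

Call a column *flat* if its term in this sum is at most 10. Each half of the image contains at least $N/2\ge5$ flat columns.

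Consider now a new column, to be inserted between columns $j$ and $j+1$, of the form

$$u'(k)=u(j,k)+\varphi_k+A_kU_k.$$

Here $\varphi_k$ and $A_k\ge1/\beta$ are square-integrable functions of columns $j$ and $j+1$, given by the same rule on each row $k$. The $U_k$ are uniform on $[0,1]$, independent of each other and of $u$. Let $\Delta$ be the expected increase of $TV$ per row caused by the insertion.

**Lemma 6** *If $i\notin\{j,j+1\}$ and $v_i\in\{v_j,v_{j+1}\}$, then*

$$\tfrac12(m_i-v_i)^2+\mathbb E\log(\beta A_k)\le\tfrac12\mathbb E(u'(k)-v_i)^2+\beta\Delta+\log s_i+C.$$

*Proof* — Insert $u'$, assign it the data value $v_i$, and delete column $i$. The cyclic sequence of data values is unchanged, so after relabeling we get a random image $\tilde u$ on $\Omega$. By the triangle inequality, the deletion does not increase $TV$. Hence

$$\mathbb EV(\tilde u)-\mathbb EV(u)\le N'\Big(\tfrac12\mathbb E(u'(k)-v_i)^2-\tfrac12(m_i-v_i)^2+\beta\Delta\Big).$$

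The posterior minimizes $\mathbb EV-\operatorname{Ent}$ among all laws, where $\operatorname{Ent}$ is the differential entropy. So the left-hand side is at least

$$\operatorname{Ent}(\tilde u)-\operatorname{Ent}(u)=N'\,\mathbb E\log A_k-\operatorname{Ent}\big(u(i,\cdot)\mid\text{other columns}\big).$$

Describe column $i$ by one of its values and $N'-1$ vertical differences, a change of variables with Jacobian 1. The value has variance at most 1, and each difference $b$ has entropy at most $\log(2e\,\mathbb E|b|)$. By subadditivity, (22) and $N'\ge\log\beta$, the conditional entropy is at most

$$C+(N'-1)\log(6es_i/\beta)\le N'\big(\log(s_i/\beta)+C\big).\qquad\square$$

*Proof of Theorem 3 and of Theorem 2 (ii)* — Given $i$, choose a flat column $j\notin\{i-1,i\}$ in the same half of the image. Take $\varphi_k=0$ and $A_k=1/\beta$, so that $u'$ is a copy of column $j$ perturbed by at most $1/\beta$. Then $\Delta\le3s_j/\beta+C/\beta\le C/\beta$ and $\mathbb E(u'(k)-v_i)^2\le C$. Lemma 6 gives

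$$(m_i-v_i)^2\le2\log s_i+C. \tag{23}$$

Both statements follow, since $|p_i|\le J$ by Lemma 1. □

### 4.3 The slope of a blurred edge

We now use the $\ell^2$ scheme and perform the opposite move, which takes a flat column into the edge. Let $G=\max_i|p_i|$.

**Lemma 7** *For any $J\ge0$, if $G\le1/(1+J)$, then $\beta G\le Ce^{J^2/4}$.*

*Proof* — We may assume that $\beta G$ is large. Then $\beta\ge4J$, so Lemma 3 applies everywhere.

*Choice of the gap.* The map $u\mapsto J-u(\cdot+N,\cdot)$ preserves the posterior, so $p_{i+N}=-p_i$. Hence $p_i=G$ for some $i$, and (21) gives $\theta_i\ge1-2/(\beta G)$ for this $i$. Since $0\le m\le J$, (21) also shows that $\theta_i$ is maximal at $i=0$, and varies by at most $J/\beta\le1/(\beta G)$ per column. Therefore

$$1-\theta_j\le\frac3{\beta G}\qquad\text{for }j\in\{-1,0,1\}.$$

Applying Lemma 3 in columns 0 and 1, we find that $|p_j|\ge cG$ for some $j\in\{-1,0\}$, and also for some $j\in\{0,1\}$.

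Fix such an index $j$. Write $(a_k,b_k)=Du(j,k)$ and $d_k=a_{k+1}-a_k$; we often omit the index $k$. Note that $d$ is the difference of two vertical differences. Set $\Psi(s,t)=\sqrt{s^2+t^2}-s$. From the bound on $1-\theta_j$, (21), (22) and (4), we get

$$\mathbb E\Psi(a,b)\le\frac5\beta,\qquad\mathbb E\frac{b^2}{a^2+b^2}\le\frac6{\beta G},\qquad\mathbb Ed^2\le\frac{CG}\beta,\qquad\mathbb Ea^2\le CG^2. \tag{24}$$

Moreover $\mathbb P(a\le0)\le1-\theta_j$ and $\mathbb E|a|\ge cG$, so by (4),

$$\mathbb P(a\le tG)\le Ct+\frac3{\beta G}\qquad(t>0). \tag{25}$$

*The new column.* We take

$$\varphi_k=\varphi(a_k),\quad\text{with}\quad\varphi(a)=\frac{a_+^2}{2(a_++G)},\qquad A_k=\frac1\beta+\sqrt{\frac{\min(a_{k-1},a_k)_+}\beta}.$$

Let $a'_k=\varphi_k+A_kU_k$. Then $\varphi(a)\le a'\le\frac34a_++2/\beta$. The insertion replaces the gradient $(a,b)$ by the two gradients $(a',b)$ and $(a-a',b')$, where $b'=b+a'_{k+1}-a'_k$. Thus

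$$\Delta\le\mathbb E\Psi(a',b)+\mathbb E\Psi(a-a',b').$$

The function $\Psi$ is Lipschitz, subadditive, non-increasing in $s$ and non-decreasing in $|t|$. For $s>0$ it equals $t^2/(s+\sqrt{s^2+t^2})$.

If $a\le|b|$, then $\Psi(a',b)\le|b|\le3\Psi(a,b)$. If $a>|b|$, then $\Psi(a',b)\le b^2/(2\varphi(a))$. In both cases,

$$\Psi(a',b)\le3\Psi(a,b)+2G\,\frac{b^2}{a^2+b^2}.$$

For the second term, we have $0\le\varphi'(a)\le\sqrt{a_+/G}$, and $\varphi'$ is $(1/G)$-Lipschitz. Also, both $A_k$ and $A_{k+1}$ are at most $1/\beta+\sqrt{a_+/\beta}$. Hence

$$|b'|\le|b|+Y\sqrt{a_+}+\frac{d^2}G+\frac1\beta,\qquad\text{where}\quad Y=\frac{|d|}{\sqrt G}+\frac1{\sqrt\beta}.$$

When $a>0$, we use $a-a'\ge a/4-2/\beta$ and

$$\Psi\big(a/4,\ |b|+Y\sqrt a\big)\le\Psi(a/8,b)+\Psi(a/8,Y\sqrt a)\le8\Psi(a,b)+4Y^2.$$

When $a\le0$, we use $a-a'\ge a-2/\beta$. In both cases,

$$\Psi(a-a',b')\le8\Psi(a,b)+Cd^2/G+C/\beta.$$

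By (24), it follows that $\beta\Delta\le C$.

*Conclusion.* We have $(\beta A_k)^2\ge1+\beta\min(a_{k-1},a_k)_+$. By (25),

$$\log(\beta G)-2\,\mathbb E\log(\beta A_k)\le\int_0^{\log(\beta G)}2\,\mathbb P(a\le e^{-t}G)\,dt\le C.$$

Let $i$ be a flat column allowed by Lemma 6. Since $\operatorname{Var}u(j,k)\le1$, $\mathbb Ea'^2\le CG^2$, $|m_j-m_0|\le G$ and $G(1+J)\le1$, we have $\mathbb E(u'(k)-v_i)^2\le(m_0-v_i)^2+C$. Lemma 6 therefore gives

$$\log(\beta G)\le(m_0-v_i)^2+C.$$

We can take $v_i=0$ by using $j\in\{-1,0\}$, and $v_i=J$ by using $j\in\{0,1\}$. For one of these choices, $(m_0-v_i)^2\le J^2/4$. □

*Proof of Theorem 2 (i)* — Keep $\Omega$ and $\beta$ fixed, and let the height of the step increase from $0$ to $J$. Then $G$ varies continuously, starting from $0$. By Lemma 7, it never enters the interval $\big(Ce^{J^2/4}/\beta,\ 1/(1+J)\big]$, which is non-empty under the assumption of (i). Hence $G\le Ce^{J^2/4}/\beta\le1/(1+J)$, which is the upper bound.

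For the lower bound, (23) gives

$$J=m_0+p_0+(J-m_1)\le\frac1{1+J}+2\sqrt{\log(1+\beta G)+C}.$$

Thus $1+\beta G\ge ce^{J^2/4}$, and the result follows because $J$ is large. □

## 5 Conclusion

With the isotropic Total Variation, the fluctuations that free the posterior mean from staircasing also blur its edges. For bounded contrast, the denoised image is Hölder continuous at scale $\lambda/\sigma$, and jumps need a contrast of order $\sigma\sqrt{\log(\lambda/\sigma)}$. This threshold grows slowly. It is a few times $\sigma$ for the parameters used in [12], which is consistent with the sharp contours observed there. For two-dimensional denoising at a fixed noise level and increasing resolution, the answer to the question of Lassas and Siltanen thus depends on the discretization: it is negative for the isotropic scheme, and positive for the anisotropic scheme on sufficiently contrasted steps parallel to the grid.

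Some questions remain open. We do not know the best exponent $\alpha$, nor whether the constant 2 found for a noise-free step is the critical one for all images. Oblique edges under the anisotropic scheme are not covered by our results. Finally, Lemma 2 only uses the convexity of the data term, which suggests that the method may extend to deblurring and tomography.

## A Appendix

### A.1 Proof of Lemma 4

Let $m_*=K+\max|m|$ and $\rho_*=\beta/K$. Let $\chi_\rho$ be a $(1/\rho)$-Lipschitz function with values in $[0,1]$, equal to 1 on $S_\rho$ and to 0 outside $S_{2\rho}$.

A *ring* is the cycle of pixels at a given integer $\ell^\infty$ distance from a center. Let $f$ be a function whose differences across mirrors vanish, and let $\rho\ge2$. Averaging over the radii in $[\rho/2,\rho]$, as in the Courant-Lebesgue lemma, we find a ring on which

$$\operatorname{osc}f\le\frac C\rho\sum_{S_\rho}|Df|,\qquad\max|f|\le\frac C\rho\sum_{S_\rho}|Df|+\frac C{\rho^2}\sum_{S_\rho}|f|. \tag{26}$$

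*Local total variation.* By (6), $z\cdot p\ge|p|/2-2/\beta$. Apply (8) to $\chi_\rho m$ and use $(v_0-m)m\le J^2$:

$$\sum_{S_\rho}|p|\le Cm_*\rho+CK^2\rho^2/\beta\le Cm_*\rho\qquad(1\le\rho\le6\rho_*). \tag{27}$$

*Truncations.* If $f$ is a truncation of $m$, then $q=Df$ has the form $(t_1p_1,t_2p_2)$ with $t_1,t_2\in[0,1]$, so that $p\cdot q\ge|q|^2$. By (6), $\big|\theta-p/|p|\big|^2\le4/(\beta|p|)$ when $p\neq0$. Hence, with the convention $0/0=0$,

$$z\cdot q\ge\frac{|q|^2}{|p|}-\frac{2|q|}{\sqrt{\beta|p|}}-\varepsilon|q|\ge\frac{|q|^2}{2|p|}-\frac2\beta-\varepsilon|q|. \tag{28}$$

*An approximate maximum principle.* We claim that if $m\le k$ on a ring of radius $\rho\le\rho_*$, then on the concentric square $S_{\rho/2}$,

$$m\le k+C\Big(\sqrt{m_*\rho/\beta}+m_*\varepsilon\log(2\rho)+m_*(J-k)_+\,\rho/\beta\Big). \tag{29}$$

Let $f=(m-k)_+$ on $S_\rho$ and $f=0$ elsewhere. Set $q=Df$ and $X=\sum|q|$. Summing along rows gives $\max f\le CX$ and $\sum f\le C\rho X$. By the Cauchy-Schwarz inequality, (27), (28) and (8),

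$$X^2\le\sum_{S_\rho}|p|\ \sum_{S_\rho}\frac{|q|^2}{|p|}\le Cm_*\rho\Big(\frac{\rho^2}\beta+\varepsilon X+(J-k)_+\frac{\rho X}\beta\Big).$$

Therefore

$$X/\rho\le C\Big(\sqrt{m_*\rho/\beta}+m_*\varepsilon+m_*(J-k)_+\,\rho/\beta\Big).$$

Let $\mathbf x\in S_{\rho/2}$. If $\rho<4$, we conclude with $f(\mathbf x)\le CX$. Otherwise, (26) provides a ring centered at $\mathbf x$, with radius in $[\rho/4,\rho/2]$, on which $m\le k+CX/\rho$. We repeat the argument with this new ring. The radii decrease geometrically and the levels increase, so summing the increments gives (29). The same claim holds for $-m$.

*The bound on $m$.* Let $B=\max|m|$, and suppose that $B\ge4K$, so that $m_*\le2B$. By symmetry we may assume that $m=B$ at some pixel, where we center the squares.

Let $f=(m-B/2)_+$ and $q=Df$. We have $m-v_0\ge B/4$ wherever $f>0$. Apply (8) to $\chi_\rho f$ for $\rho\in\{\rho_*,3\rho_*\}$, and use (27) and (28):

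$$\sum_{S_\rho}\Big(\frac{|q|^2}{|p|}+\frac B\beta f\Big)\le\frac C\rho\sum_{S_{3\rho}}f+C\rho+C\varepsilon B\rho.$$

For $\rho=3\rho_*$, the bound $f\le B$ yields $\sum_{S_{3\rho_*}}f\le C\beta\rho_*=CK\rho_*^2$. Inserting this in the case $\rho=\rho_*$, and using the Cauchy-Schwarz inequality and (27), we get

$$\sum_{S_{\rho_*}}|q|\le C\rho_*\sqrt{B(K+\varepsilon B)}.$$

By (26), there is a ring of radius at most $\rho_*$ on which $m\le k:=B/2+C\sqrt{BK}+CB\sqrt\varepsilon$. Since $k\ge J$, (29) gives

$$B\le B/2+C\sqrt{BK}+CB\big(\sqrt\varepsilon+\varepsilon\log(2\beta)\big).$$

As $\beta$ is large, $B\le CK$.

Thus $m_*\le CK$, and (27) is the second statement of the lemma. For the third, choose by (26) a ring on which $\operatorname{osc}m\le C\rho^{-1}\sum_{S_\rho}|p|$, and apply (29) to $m$ and $-m$. Each error term is at most $CK^2\sqrt{\rho/\beta}$. □

### A.2 Proof of Lemma 5

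Set $h=1/\beta$ and $s=\sqrt h$. Then $\varepsilon=\sqrt2\,s$, and $K^3s\le r_1^4$ by our assumption on $\beta$. Let $\phi$ be a smooth even probability density supported in the disc of radius $s$ centered at 0, with $|\nabla\phi|\le Cs^{-3}$. For a function $f$ on $\mathbb Z^2$, write

$$[f](y)=h^2\sum_{\mathbf x}f(\mathbf x)\,\phi(y-h\mathbf x).$$

Covering with $O(K^2)$ squares $S_{\beta/K}$ and using Lemma 4, we have for every $y$

$$h\sum_{|h\mathbf x-y|\le10}|p(\mathbf x)|\le CK^2. \tag{30}$$

*Construction.* Let $m_h$ equal $m(\mathbf x)$ on the square cell of side $h$ centered at $h\mathbf x$. Let $Z$ be the Raviart-Thomas interpolation of $z$: in each cell, $Z_i$ is affine in $y_i$, and on the side crossed by a link of direction $e_i$ it equals the value of $z$ on that link. Then $|Z|\le C$, and $\operatorname{div}Z$ equals $m-v_0$ on each cell, with no singular part. Set $M=\phi*m_h$ and $\Theta_0=\phi*Z$.

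Each link contributes to $Z$ a mass $h^2z$, and to the measure $\nabla m_h$ a mass $hp$. Both masses lie within distance $2h$ of the owner of the link. Moving them to the owner costs a relative error $Ch/s=Cs$ after convolution. Hence, for any admissible $Q$,

$$|\Theta_0-[\theta]|\le Cs,\qquad|[1]-1|\le Cs,\qquad\int_{2Q}\big|\nabla M-\beta[p]\big|\le CK^2s. \tag{31}$$

We define $\Theta=(1-C's)\Theta_0$, with a constant $C'$ large enough to have

$$1-|\Theta|\ge s+\tfrac12\big[1-|\theta|\big]. \tag{32}$$

The bounds on $\Theta$ and $\operatorname{div}\Theta$, and the last statement of the lemma, follow.

*Proof of (9) and (11).* We use a quantitative form of the div-curl argument [14]. Let $\chi$ be smooth, with values in $[0,1]$, equal to 1 on $Q$ and supported in $2Q$, with $|\nabla\chi|\le C/r_1$ and $|\nabla^2\chi|\le C/r_1^2$. Integrating by parts,

$$\int\chi\,\Theta_0\cdot\nabla M=-\int\big(\phi*(\chi M)\big)\operatorname{div}Z-\int\big(\phi*(M\nabla\chi)\big)\cdot Z.$$

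Convolution with $\phi$ changes a function, in $L^1$ norm, by at most $s$ times its total variation. By (30) and $|m|\le CK$, we may therefore replace the two convolutions by $\chi m_h$ and $m_h\nabla\chi$, with an error at most $CK^3s/r_1^2\le C|Q|$.

The resulting expression is $-\int m_h\operatorname{div}(\chi Z)$. It equals the sum, over all links, of $z\,p$ times the integral of $\chi$ on the side crossed by the link. By (30), this sum is $\int\chi\,\beta[z\cdot p]$ up to an error $CK^2s/r_1\le C|Q|$.

By (6), $z\cdot p\ge|p|-2h-\varepsilon|p|$. Using (30) once more, for the last term and to replace $\Theta_0$ by $\Theta$, we obtain

$$\int\chi\,\big(\beta[|p|]-|\nabla M|\big)+\int\chi\,\big(|\nabla M|-\Theta\cdot\nabla M\big)\le C|Q|.$$

The second integrand is non-negative. By (31), the negative part of the first has integral at most $C|Q|$. This proves (9), and also

$$\int_Q\beta[|p|]\le\int_Q|\nabla M|+C|Q|.$$

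Since $s\le r_1/4$, any $f\ge0$ satisfies

$$h^2\sum_{h\mathbf x\in\frac12Q}f(\mathbf x)\le\int_Q[f], \tag{33}$$

and (11) follows.

*Proof of (10).* We have $|m-v|\le CK+4\sqrt{2\beta}\le\beta/4$, so (7) holds at all copies of inner pixels. Every $3\times3$ block of $\mathbb Z^2$ contains such a pixel. Hence at least $c|Q|/h^2$ of them satisfy $h\mathbf y\in\frac13Q$. Sum the square root of (7) over these pixels and apply the Cauchy-Schwarz inequality:

$$\Big(h^2\sum_{h\mathbf x\in\frac12Q}\big(h^2+1-|\theta|\big)\Big)\Big(h^2\sum_{h\mathbf x\in\frac12Q}\big(1+\beta|p|\big)\Big)\ge c|Q|^2.$$

By (32) and (33), the first factor is at most $C\int_Q(1-|\Theta|)$. By (11), the second is at most $\int_Q|\nabla M|+C|Q|$. This gives (10). □
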